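\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\regret}{\mathfrak{R}_T}
\newcommand{\coopts}{\texttt{Coop-TS}}
\newcommand{\coopse}{\texttt{Coop-SE}}
\newcommand{\eps}{\varepsilon}

\title{Thompson Sampling Needs No Coordination:\\
Individual Regret on Arbitrary Communication Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ agents who play the same $A$-armed stochastic bandit for $T$ rounds and relay their samples over a connected graph. Each agent runs ordinary Gaussian Thompson sampling on the samples that have reached it, knowing nothing about the graph, $m$ or $T$. We prove that every agent has regret $O(\calR/m+A\log^3T)$, where $\calR=\sum_{\Delta_a>0}\log(T)/\Delta_a$ is the regret of a single agent. Moreover, on every graph, the worst-case regret of every agent is within a polylogarithmic factor of the best that any protocol could give that agent, even by sacrificing all the others. In particular it is $\tilde O(\sqrt{AT/m}+\sqrt A)$, which closes the polynomial gap between the known upper and lower bounds. For Gaussian rewards, each agent asymptotically pays exactly a $1/m$ share of the Lai--Robbins regret, wherever it sits in the graph.

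UCB behaves very differently. When UCB1 is run in the same way on a star, the center can suffer regret $\Omega(\calR)$, as if it were alone. These results answer a question of Barnea, Lancewicki and Mansour, positively for Thompson sampling and negatively for two standard forms of UCB.
\end{abstract}

\section{Introduction}

In a cooperative Multi-Armed Bandit (MAB) problem, agents at the vertices of a graph face the same unknown actions, and information travels one edge per round \cite{landgren,cesa}. Sharing samples should divide the cost of exploration by the number of agents. A bound on the \emph{average} regret does not say who pays that cost. A bound on the \emph{individual} regret guarantees that every agent benefits.

Barnea, Lancewicki and Mansour \cite{blm} proved the first individual regret bounds that give the full speedup with no dependence on the graph. Their algorithm, \coopse, is Successive Elimination in which an action dropped by one agent is dropped by everyone who hears of it. With uniformly random play among the active actions, its regret is $O(\calR/m+A\log T)$. They also proved a minimax lower bound of $\Omega(\sqrt{AT/m}+\sqrt A)$. They asked whether such guarantees extend to Thompson sampling and UCB, how the regret depends on the topology, and what the right additive term is. We address all three questions by analyzing a single algorithm.

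\subsection{Coordination and individual regret bounds}

The existing route to individual regret is to make the agents act alike. One can ignore each sample until everyone has it, which costs an additive term in the diameter $D$. Alternatively, one can circulate irrevocable decisions, as \coopse\ does, so that nearby agents hold identical active sets for long periods.

The simplest protocol does neither: each agent feeds all the samples it has into its usual bandit algorithm. The agents then hold different data and make no commitments. It is possible that an action looks worth trying to one agent and to nobody else, so that this agent explores it for the whole network. We show that this does happen with UCB. Thompson sampling spreads the work by itself, at every distance scale of the graph.

\subsection{Key contributions}

Let \coopts\ denote Gaussian Thompson sampling applied by each agent to the samples it has received. In the abstract and this section we assume $m,A\le\mathrm{poly}(T)$, and $\tilde O$ hides powers of $\log T$.

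\begin{itemize}
\item \coopts\ is nearly minimax optimal for \emph{every agent on every graph}. Let $B_v(d)$ be the ball of radius $d$ around $v$, and let
\begin{equation}\label{eq:psi}
\Psi_v(T)=1+\max_{d\in[T]}\ \min\Big\{d,\sqrt{Ad/|B_v(d)|}\Big\}.
\end{equation}
Agent $v$ has regret $\tilde O(\Psi_v(T))$ (Theorem~\ref{thm:main}), and no protocol has worst-case regret below $\Psi_v(T)/64$ at $v$ (Theorem~\ref{thm:lower}). The bound is always $\tilde O(\sqrt{AT/m}+\sqrt A)$.

\item Every agent has regret $O(\calR/m+A\log^3T)$, whose leading term has the optimal order (Theorem~\ref{thm:gap}). For Gaussian rewards, every agent attains exactly the Lai--Robbins constant divided by $m$ (Theorem~\ref{thm:share}).

\item With UCB1 in place of Thompson sampling, an agent can have regret $\Omega(\calR)$, even for two actions and diameter two. UCB with a fixed confidence level also loses a factor polynomial in $m$ (Theorem~\ref{thm:ucb}).

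\item Our main tool is a frequentist bound on a \emph{single} Thompson sampling decision that holds under general patterns of information flow (Theorem~\ref{thm:decision}). It also shows that $O(\log^3T)$ communication rounds suffice for regret $\tilde O(\sqrt{AT/m}+\sqrt A)$ (Theorem~\ref{thm:comm}).
\end{itemize}

Table~\ref{tab} compares the bounds. The powers of the logarithm in Theorem~\ref{thm:main} are large, so its improvement over \coopse\ is in the polynomial dependence on $A$ and on the graph.

\begin{table}[t]
\centering\small
\caption{Individual regret on connected graphs. The last row is a lower bound.}\label{tab}
\begin{tabular}{lll}
\toprule
Algorithm & Individual regret & Coordination\\
\midrule
\texttt{UCB-TCOM} \cite{wang} & $O(\calR/m+AD)$ & synchronization using $D$\\
\coopse, round robin \cite{blm} & $O(\calR/m+A^2+A\sqrt{\log T})$ & elimination messages\\
\coopse, random play \cite{blm} & $O(\calR/m+A\log T)$ & elimination messages\\
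\midrule
\coopts & $O(\calR/m+A\log^3T)$ & none\\
\coopts & $\tilde O(\Psi_v(T))\le\tilde O(\sqrt{AT/m}+\sqrt A)$ & none\\
UCB1 on all received samples & $\Omega(\calR)$ & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relation to prior algorithms}

Thompson sampling \cite{thompson} draws a mean for each action from a posterior and plays the action with the largest draw. We use the Gaussian version of Agrawal and Goyal \cite{ag} without any change, so our contribution is the analysis. The proof of Theorem~\ref{thm:gap} adapts the decomposition into stages from \cite{blm}. The proofs of Theorems~\ref{thm:gap} and~\ref{thm:share} use the comparison from \cite{ag} between plays of a suboptimal action and plays of an optimal one. The proof of Theorem~\ref{thm:main} takes a different route, and never shows that two agents play similar policies.

\subsection{Related work}

\noindent{\bf Average regret.}
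Consensus versions of UCB were analyzed in \cite{landgren,martinez}. Kolla et al.\ \cite{kolla} studied the total regret when single-agent policies are run on a network. The closest work on Thompson sampling is by Lalitha and Goldsmith \cite{lalitha}, whose agents merge tempered posteriors by gossip. They obtain the optimal asymptotic constant for the average regret, with additive terms that depend on $m$ and on the spectral gap.

\noindent{\bf Individual regret.}
Besides \cite{blm}, see Wang et al.\ \cite{wang} for a diameter-dependent bound with few messages, and Bar-On and Mansour \cite{baron} for nonstochastic rewards.

\noindent{\bf Batched and delayed Thompson sampling.}
Frequentist bounds are known for adaptively chosen batches \cite{karbasi,kalkanli} and for random delays \cite{wu}. Bayesian analyses include \cite{nava,qin}. These works have a single learner, whose information only grows. On a graph, the data sets of two agents are in general incomparable, and the question is how the regret is divided between them.

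\section{Model and problem formulation}

\noindent{\bf Stochastic MAB:}
There are $A\ge2$ actions. A reward $r$ of action $a$ has mean $\mu_a\in[0,1]$ and satisfies $\E e^{\lambda(r-\mu_a)}\le e^{\lambda^2/2}$ for all real $\lambda$. This covers rewards in $[0,1]$ and Gaussian rewards of unit variance. We fix an optimal action $a^\star$, and write $\mu^\star=\mu_{a^\star}$ and $\Delta_a=\mu^\star-\mu_a$.

\noindent{\bf Multi-agent MAB:}
The $m$ agents form the vertex set $V$ of a connected undirected graph of diameter $D$. In each round $t\in[T]$, every agent plays an action, receives an independent reward, and then exchanges messages with its neighbors. By connectivity, $|B_v(d)|\ge\min\{d+1,m\}$.

\noindent{\bf Regret:}
A \emph{decision} is a pair $x=(v,t)\in X:=V\times[T]$. Its action is $a_x$ and its reward is $r_x$. The individual regret of $v$ is $\regret^v=\sum_{t\le T}\E\Delta_{a_{(v,t)}}$.

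\noindent{\bf Schedules:}
We write $y\prec x$ if the sample $(a_y,r_y)$ is available at decision $x$. When all samples are relayed,
\[
(u,s)\prec(v,t)\iff t-s\ge\max\{1,\mathrm{dist}(u,v)\}.
\]
More generally, a \emph{schedule} is any strict partial order $\prec$ on $X$ that is fixed in advance. Let $P_x=\{y:y\prec x\}$, let $\Hh_x$ be generated by the samples of $P_x$, and let $p_x(a)=\Pb(a_x=a\mid\Hh_x)$. In our upper bounds, $a_x$ is drawn from $p_x$ with fresh private randomness. A \emph{listing} is a total order of $X$ that extends $\prec$. In any listing, conditionally on the samples listed before $x$, the action $a_x$ has law $p_x$ and its reward is a fresh draw.

\noindent{\bf Notation:}
We write $C$ for an absolute constant that may change between occurrences. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Set
\[
\delta=\frac1{3AmT},\qquad L=25\ln(1/\delta)\ge44 .
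\]
For $S\subseteq X$ define
\[
n_S(a)=1+|\{y\in S:a_y=a\}|,\quad
\hat\mu_S(a)=\frac{1}{n_S(a)}\sum_{y\in S:\,a_y=a}r_y,\quad
Z_S(a)=\sqrt{n_S(a)}\,(\hat\mu_S(a)-\mu_a).
\]
For $S\subseteq S'$ and $k=n_{S'}(a)-n_S(a)$, let $Z_{S,S'}(a)=k^{-1/2}\sum_{y\in S'\setminus S:\,a_y=a}(r_y-\mu_a)$, which is zero if $k=0$. In these subscripts, $x$ stands for $P_x$, and $\bar x$ stands for the set of decisions before $x$ in a listing fixed in advance. Finally, $\eta_x(a)$ are independent standard normal variables.

\noindent{\bf The good event:}
For fixed sets, let $(Z,n)$ be either $(Z_S(a),n_S(a))$ or $(Z_{S,S'}(a),k)$. The usual exponential supermartingale gives
\begin{equation}\label{eq:mgf}
\E\exp\big(\lambda\sqrt n\,Z-\lambda^2n/2\big)\le\sqrt e\qquad(\lambda\in\mathbb R).
\end{equation}
Here $\sqrt e$ bounds the factor $e^{-\lambda\mu_a-\lambda^2/2}$ that comes from the extra count in $n_S$. For $Z_{y,x}$, inequality \eqref{eq:mgf} also holds conditionally on $\Hh_y$, because $P_y$ can be listed first.

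Let $G$ be the event that $|Z_x(a)|$, $|Z_{y,x}(a)|$, $|Z_{x,\bar x}(a)|$ and $|\eta_x(a)|$ are at most $\sqrt L$ for all $a$, all $x$ and all $y\prec x$. Chernoff's bound and a union bound, also over the value of $n$, give $\Pb(G^c)\le10A(mT)^3e^{-L/2}\le\delta^9$.

For a fixed $Y\subseteq P_x$ we have $\E\exp\sum_{y\in Y}(p_y(a)/2-\I\{a_y=a\})\le1$. Hence
\begin{equation}\label{eq:count}
\sum_{y\in Y}p_y(a)\le2n_x(a)+2L\qquad\text{with probability at least }1-e^{-L}.
\end{equation}

\section{Warm-up: a correct prior}

We first explain why coordination might be unnecessary. In this section only, the instance is drawn from an arbitrary prior, and $p_x(a)$ is the posterior probability that $a^\star=a$. The proof combines the regret decomposition of Russo and Van Roy \cite{rvr} with an inverse-propensity argument of the kind used by Qin and Russo \cite{qin}.

\begin{proposition}\label{prop}
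Under any schedule, a decision $x$ with $N=|P_x|\ge1$ has Bayesian regret $\E\Delta_{a_x}\le C\sqrt{AL/N}$.
\end{proposition}

\begin{proof}
Let $\tilde\mu(a)$ be $\hat\mu_x(a)$ clipped to $[0,1]$, and let $b(a)=\min\{1,\sqrt{L/n_x(a)}\}$. Given $\Hh_x$, the actions $a_x$ and $a^\star$ have the same law, so
\[
\E\Delta_{a_x}=\E[\mu_{a^\star}-\tilde\mu(a^\star)]+\E[\tilde\mu(a_x)-\mu_{a_x}]\le2\E b(a^\star)+2\delta .
\]
By \eqref{eq:count} and convexity, except with probability $\delta$,
\[
b(a^\star)^2\le\frac{2L}{n_x(a^\star)+L}\le\frac{4L}{\sum_{y\prec x}p_y(a^\star)}\le\frac{4L}{N^2}\sum_{y\prec x}\frac1{p_y(a^\star)} .
\]
Conditioning on $\Hh_y$ shows that $\E[1/p_y(a^\star)]\le A$, whatever $y$ knows. Jensen's inequality completes the proof.
\end{proof}

The inequality $\E[1/p_y(a^\star)]\le A$ relies on averaging over the instance. Our main task is to find a substitute for it on a fixed instance.

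\section{The \texorpdfstring{\coopts}{Coop-TS} algorithm and individual regret guarantees}

From now on the instance is fixed and arbitrary, and all agents run Algorithm~\ref{alg}. It has no parameters, and its messages contain only samples.

\begin{algorithm}[ht]
\caption{\coopts\ for agent $v$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE With $x=(v,t)$, draw $\theta_x(a)=\hat\mu_x(a)+\eta_x(a)/\sqrt{n_x(a)}$ for every action $a$.
\STATE Play $a_x=\arg\max_a\theta_x(a)$ and observe $r_x$.
\STATE Send the neighbors all known triples $(y,a_y,r_y)$ not sent before, and receive theirs.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under \coopts, on every connected graph and every instance, every agent $v$ has
\[
\regret^v\le CL^8\,\Psi_v(T)\le CL^8\big(\sqrt{AT/m}+\sqrt A\big).
\]
If the optimal action is unique, then also $\regret^v\le CL^{14}\sum_{\Delta_a>0}\frac1{m\Delta_a}+CL^8\sqrt A$.
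\end{theorem}

For example, on a $k$-dimensional grid with $k$ fixed, $T\ge A$ and $m\ge AT$, we have $\Psi_v(T)=\Theta(A^{1/(k+1)})$. The next bound removes the extra logarithms from the leading term, at the cost of a larger additive term.

\begin{theorem}\label{thm:gap}
Under \coopts, on every connected graph and every instance, every agent $v$ has
\[
\regret^v\le C\sum_{\Delta_a>0}\frac{L}{m\Delta_a}+CAL^3 .
\]
\end{theorem}

In the long run, the position of an agent does not even affect the leading constant.

\begin{theorem}\label{thm:share}
Fix a connected graph and an instance. Under \coopts, every agent $v$ has
\[
\limsup_{T\to\infty}\frac{\regret^v}{\ln T}\le\frac1m\sum_{\Delta_a>0}\frac2{\Delta_a}.
\]
For Gaussian rewards of unit variance with $\mu^\star<1$, the limit exists and equals the right-hand side.
\end{theorem}

We prove Theorem~\ref{thm:main} in the next section. Theorems~\ref{thm:gap} and~\ref{thm:share} are proved in Appendices~\ref{app:gap} and~\ref{app:share}.

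\section{Individual regret analysis}

We bound the regret of each decision separately. Let $J=\lceil L^2\rceil$. We say that $x$ has \emph{layers of size $N$} if there are sets $Y_0,\dots,Y_J\subseteq P_x$, each of size $N$, such that $y\prec y'$ whenever $y\in Y_k$ and $y'\in Y_{k+1}$. Decisions within a layer need not know of each other, and each may have any amount of additional data.

\begin{theorem}\label{thm:decision}
Suppose that all decisions follow lines 2--3 of Algorithm~\ref{alg} under some schedule, and that $x$ has layers of size $N$. Then for every $\eps\in(0,1]$,
\begin{equation}\label{eq:tail}
\Pb(\Delta_{a_x}\ge\eps)\le\frac{CL^{10}}{N\eps}\sum_{a}\frac1{\Delta_a+\eps}.
\end{equation}
Consequently $\E\Delta_{a_x}\le CL^5\sqrt{A/N}$. If the optimal action is unique, then also $\E\Delta_{a_x}\le CL^{11}N^{-1}\sum_{\Delta_a>0}1/\Delta_a$.
\end{theorem}

\paragraph{A later draw is plausible to an earlier decision.}
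The first lemma is our substitute for a correct prior. It says that, in the units of $y$'s posterior, the draw $\theta_x(a)$ has a Gaussian tail with the exact exponent, up to a polylogarithmic factor. The exponent matters: losing a constant in it would cost a polynomial factor in the regret.

\begin{lemma}\label{lem:calib}
Fix an action $a$ and omit it from the notation. For $y\prec x$ let $W_{y,x}=\frac12(Z_y^2+Z_{y,x}^2+\eta_x^2)$. Then
\begin{enumerate}
\item[(i)] $n_y(c-\hat\mu_y)^2\le2W_{y,x}$ both for $c=\mu_a$ and for $c=\theta_x$;
\item[(ii)] $\E[e^{W_{y,x}}\I_G]\le CL^{7/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $c=\mu_a$ is immediate. Let $\bar r$ be the average of the $k=n_x-n_y$ rewards that $x$ sees and $y$ does not, with $\bar r=0$ if $k=0$. The quadratic $q(c)=n_y(c-\hat\mu_y)^2+k(c-\bar r)^2$ has leading coefficient $n_x$ and is minimized at $\hat\mu_x$. Therefore
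\[
n_y(\theta_x-\hat\mu_y)^2\le q(\theta_x)=q(\hat\mu_x)+\eta_x^2\le q(\mu_a)+\eta_x^2=2W_{y,x}.
\]

(ii) We use the method of mixtures \cite{rs}. Let $(Z,n)$ be as in \eqref{eq:mgf}. Let $\nu$ be the measure $d\lambda/|\lambda|$ on $(mT)^{-1/2}\le|\lambda|\le\sqrt L+2$, whose mass is at most $CL$. Suppose $1\le n\le mT$ and $0\le Z\le\sqrt L$. The set of $\lambda$ with $\lambda\sqrt n\in[Z+1,Z+2]$ lies in the support of $\nu$ and has mass $\ln\frac{Z+2}{Z+1}\ge1/(\sqrt L+2)$. On this set, $\lambda\sqrt nZ-\lambda^2n/2\ge Z^2/2-2$. Negative $Z$ is symmetric, and $Z=0$ when $n=0$. Integrating \eqref{eq:mgf} against $\nu$ thus gives
\[
\E\big[e^{Z^2/2}\,\I\{|Z|\le\sqrt L\}\big]\le CL^{3/2}.
\]
This applies to $Z_y$, which is $\Hh_y$-measurable, and to $Z_{y,x}$ conditionally on $\Hh_y$. Finally, $\eta_x$ is independent of $\Hh_x$, and $\E[e^{\eta_x^2/2}\I\{|\eta_x|\le\sqrt L\}]\le\sqrt L$.
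\end{proof}

\paragraph{A calm layer explores every plausible action.}
A plausible action may still go unplayed if other actions produce larger draws. To control this, let
\[
w_y(c)=\Pb\big(\max\nolimits_b\theta_y(b)\le c\mid\Hh_y\big).
\]
We call a set $Y$ of decisions \emph{calm at $c$} if the average of $w_y(c)$ over $y\in Y$ is at least $1/2$.

\begin{lemma}\label{lem:calm}
Fix $Y\subseteq P_x$ of size $N$, an action $a$, and numbers $c$ and $\rho>0$. The event
\[
Y\text{ is calm at }c,\qquad|\theta_x(a)-\mu_a|\ge\rho,\qquad\max\{\theta_x(a),\mu_a\}\ge c-2\rho/L
\]
has probability at most $CL^5(1+\rho^{-2})/N$.
\end{lemma}

\begin{proof}
Suppose that this event, $G$ and \eqref{eq:count} all hold. The last two fail with total probability at most $1/N$. On $G$ we have $|\theta_x(a)-\mu_a|\le2\sqrt{L/n_x(a)}$, so $n_y(a)\le n_x(a)\le4L/\rho^2$ for all $y\in Y$. Lemma~\ref{lem:calib}(i) then gives
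\[
\sqrt{n_y(a)}\,(c-\hat\mu_y(a))\le\sqrt{2W_{y,x}}+4/\sqrt L .
\]
Let $Q_y=\Pb(\theta_y(a)>c\mid\Hh_y)$. We have $2W_{y,x}\le3L$, and $1/\bar\Phi(z)\le C(1+z)e^{z^2/2}$ for $z\ge0$. Hence $1/Q_y\le C\sqrt L\,e^{W_{y,x}}$.

The draws of different actions are conditionally independent, so $p_y(a)\ge Q_y\,w_y(c)$. By calmness, Cauchy--Schwarz and \eqref{eq:count},
\[
\frac{N^2}4\le\Big(\sum_{y\in Y}\sqrt{w_y(c)}\Big)^2\le\sum_{y\in Y}p_y(a)\cdot\sum_{y\in Y}\frac1{Q_y}\le CL^{3/2}(1+\rho^{-2})\sum_{y\in Y}e^{W_{y,x}}\I_G .
\]
The last sum has expectation at most $CNL^{7/2}$ by Lemma~\ref{lem:calib}(ii). Markov's inequality proves the claim.
\end{proof}

\paragraph{Each layer is calmer than the one before.}
Let $\eps_k=2\sqrt L\,(1-1/L)^k$, and let $F_k$ be the event that $Y_k$ is not calm at $\mu^\star+\eps_k$.

\begin{lemma}\label{lem:descent}
For $0\le k\le J$,
\[
\Pb(F_k)\le2\delta^9+\frac{CL^5}N\sum_a\Big(k+\frac L{\eps_k(\Delta_a+\eps_k)}\Big).
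\]
\end{lemma}

\begin{proof}
On $G$ no draw exceeds $\mu^\star+\eps_0$, so Markov's inequality gives $\Pb(F_0)\le2\delta^9$. For $z\in Y_i$, the event $F_{i-1}$ is $\Hh_z$-measurable, because $\prec$ is transitive. By Markov's inequality again,
\[
\Pb(F_i\setminus F_{i-1})\le\frac2N\sum_{z\in Y_i}\E\big[(1-w_z(\mu^\star+\eps_i))\I_{F_{i-1}^c}\big]
\le\frac2N\sum_{z\in Y_i}\sum_a\Pb\big(\theta_z(a)>\mu^\star+\eps_i,\ F_{i-1}^c\big).
\]
We bound each term by Lemma~\ref{lem:calm} for the decision $z$, with $Y=Y_{i-1}$, $c=\mu^\star+\eps_{i-1}$ and $\rho=\Delta_a+\eps_i$. It applies because $\eps_{i-1}-\eps_i\le2\eps_i/L$. We get
\[
\Pb(F_i\setminus F_{i-1})\le\frac{CL^5}N\sum_a\big(1+(\Delta_a+\eps_i)^{-2}\big).
\]
Now sum over $i\le k$, using $(\Delta_a+\eps_i)^{2}\ge\eps_i(\Delta_a+\eps_k)$ and $\sum_{i\le k}1/\eps_i\le L/\eps_k$.
\end{proof}

\paragraph{Combining the results.}

\begin{proof}[Proof of Theorem~\ref{thm:decision}]
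For $\eps<\delta$, the term $a=a^\star$ makes \eqref{eq:tail} trivial, so let $\eps\ge\delta$. Let $k$ be the first index with $\eps_k\le\eps/L^2$. Then $\eps_k\ge\eps/(2L^2)$, and $k\le J$ because $\eps_J\le2\sqrt Le^{-L}\le\delta/L^2$. By Lemma~\ref{lem:descent}, $\Pb(F_k)$ is bounded by the right-hand side of \eqref{eq:tail}.

Suppose now that $Y_k$ is calm at $c=\mu^\star+\eps_k$, and that $x$ plays an action $a$ with $\Delta_a\ge\eps$. There are two cases.
\begin{itemize}
\item If $\theta_x(a^\star)\le\mu^\star-\eps/(2L)$, the event of Lemma~\ref{lem:calm} holds for $a^\star$ with $\rho=\eps/(2L)$, since $c-\mu^\star\le2\rho/L$. This has probability at most $CL^7/(N\eps^2)$.
\item Otherwise $\theta_x(a)>\mu^\star-\eps/(2L)$. Then $\theta_x(a)-\mu_a\ge\Delta_a/2$ and $c-\theta_x(a)\le\eps/L$, so the event of Lemma~\ref{lem:calm} holds for $a$ with $\rho=\Delta_a/2$. This has probability at most $CL^5/(N\Delta_a^2)$, and $2\Delta_a^2\ge\eps(\Delta_a+\eps)$.
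\end{itemize}
Adding these bounds proves \eqref{eq:tail}. Integrating $\min\{1,CL^{10}A/(N\eps^2)\}$ over $\eps$ gives the first bound on $\E\Delta_{a_x}$.

For the second bound, let $H=\sum_{\Delta_a>0}1/\Delta_a\ge1$, and let $\Delta_{\min}$ be the least positive gap. If the optimal action is unique and $\eps\ge\Delta_{\min}$, the sum in \eqref{eq:tail} is at most $2H$. Therefore
\[
\E\Delta_{a_x}\le\Delta_{\min}\Pb(\Delta_{a_x}\ge\Delta_{\min})+\delta+\int_{\max\{\delta,\Delta_{\min}\}}^1\frac{CL^{10}H}{N\eps}\,d\eps\le\frac{CL^{11}H}N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rounds $t<3(J+1)$ cost at most $CL^2$. For a later round $t$, let $d=\lfloor t/(3(J+1))\rfloor\ge t/(CL^2)$, and put
\[
Y_k=B_v(d)\times\{3dk+1,\dots,3dk+d\},\qquad k=0,\dots,J.
\]
Any two agents of $B_v(d)$ are within distance $2d$. Hence these sets are layers for $(v,t)$, of size $N=d|B_v(d)|$. By Theorem~\ref{thm:decision}, round $t$ costs at most
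\[
CL^5\min\{1,\sqrt{A/N}\}\le CL^5\Psi_v(T)/d\le CL^7\Psi_v(T)/t .
\]
Summing over $t$ gives $CL^8\Psi_v(T)$. Since $|B_v(d)|\ge\min\{d,m\}$, we have $\Psi_v(T)\le1+\sqrt A+\sqrt{AT/m}$.

For the last claim, a round with $d<m$ has $N\ge d^2$ and costs at most $CL^7\sqrt A/t$. A round with $d\ge m$ has $N=dm$ and costs at most $CL^{13}H/(mt)$. Summing over $t$ completes the proof.
\end{proof}

\section{Lower bounds}

The first lower bound shows that \eqref{eq:psi} is the right function of the topology. It allows protocols that know the graph, share randomness, send arbitrary messages, and serve only the agent $v$. The proof is the classical argument of \cite{acfs}, applied to the samples that can reach $v$.

\begin{theorem}\label{thm:lower}
For every connected graph, agent $v$, horizon $T$ and protocol, there is an instance with Bernoulli rewards on which $\regret^v\ge\Psi_v(T)/64$.
\end{theorem}

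\begin{proof}
If a uniformly random action pays $1$ and the others pay $0$, the first round costs at least $1/2$.

Now fix $d\le T$. Let $N=d|B_v(d)|$ and $\eps=\frac18\min\{1,\sqrt{A/N}\}$. The first $d$ actions of $v$ are determined by the random seeds and by the at most $N$ samples of $P_{(v,d)}$. Let $\Pb_0$ be the law of these data when all means are $1/2$, and let $\Pb_a$ be their law when $\mu_a$ is raised to $1/2+\eps$. The chain rule gives $\sum_a\mathrm{KL}(\Pb_0,\Pb_a)\le4\eps^2N$. By Pinsker's and Jensen's inequalities, for each $t\le d$,
\[
\frac1A\sum_a\Pb_a(a_{(v,t)}=a)\le\frac1A+\eps\sqrt{2N/A}\le\frac34 .
\]
So some instance has regret at least $\eps d/4=\frac1{32}\min\{d,\sqrt{Ad/|B_v(d)|}\}$. The theorem follows by taking the best of these bounds.
\end{proof}

Next we replace Thompson sampling by UCB and keep the same messages. An agent first plays any action of which it has no sample. Otherwise it maximizes the empirical mean plus a bonus, and all ties go to the lowest index. For an action with $k$ samples, out of $n$ in total, we consider the UCB1 bonus $\sqrt{2\ln(n)/k}$ of \cite{acf} and the fixed-confidence bonus $\sqrt{2\ln(T)/k}$.

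\begin{theorem}\label{thm:ucb}
Let $m$ be sufficiently large, let $m^8\le T\le e^m$, and let $v$ be the center of a star with $m$ vertices. For each bonus there is an instance with two actions, deterministic rewards in $[0,1]$ and gap $\Delta=\Theta(\sqrt{\ln(T)/m})$, on which
\begin{enumerate}
\item[(a)] with the UCB1 bonus, $\regret^v\ge\ln(T)/(22\Delta)=\Omega(\sqrt{m\ln T})$;
\item[(b)] with the fixed-confidence bonus, $\regret^v=\Omega(m^{1/6}\sqrt{\ln T})$.
\end{enumerate}
\end{theorem}

On the same instances with $T=m^8$, Theorem~\ref{thm:gap} gives every agent regret $O(\log^3m)$ under \coopts. The reason for the difference is that the center is one round ahead of the leaves. Under UCB it is the first to see the index of the bad action come out on top. It then plays that action, and its sample lowers the index again before any leaf reacts. The proof is in Appendix~\ref{app:ucb}.

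\section{Communication results}

Theorem~\ref{thm:decision} holds for every schedule, so we can reduce communication without changing the sampling rule. Here the agents know $T$ and share a spanning tree. We use the clustering lemma of \cite{blm}: for every $i\ge0$, a tree on $m$ vertices can be partitioned into rooted subtrees, each with at least $\min\{2^i,m\}$ vertices and depth at most $2^{i+1}$.

\begin{theorem}\label{thm:comm}
On every connected graph there is a schedule in which each agent sends messages in $O(L^3)$ rounds, and under which Thompson sampling gives every agent $\regret^v\le CL^8(\sqrt{AT/m}+\sqrt A)$.
\end{theorem}

\begin{proof}
Phase $i=0,1,\dots$ uses the $i$-th partition and consists of $J+1$ cycles. A cycle begins with $2^i$ silent rounds. It continues with $2^{i+1}$ rounds in which each cluster passes its samples to its root, one depth at a time, and $2^{i+1}$ rounds in which they are passed back down. A message contains all the samples its sender knows, so $\prec$ is transitive. Each agent sends in at most two rounds per cycle, and there are $O(L)$ phases.

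The silent rounds of $v$'s cluster in phase $i$ form layers of size at least $2^i\min\{2^i,m\}$ for every decision of $v$ in phase $i+1$. By Theorem~\ref{thm:decision}, phase $i+1$ costs at most $CL^7(\sqrt A+\sqrt{A2^i/m})$. Phase $0$ costs at most $CL^2$. Summing over the $i$ with $2^i\le T$ proves the bound.
\end{proof}

\section{Future work}

Theorem~\ref{thm:main} has the right power of $A$ in the additive term, and Theorem~\ref{thm:gap} has the right leading term. We do not know whether \coopts\ achieves $O(\calR/m)+\tilde O(\sqrt A)$, and we have not tried to optimize the logarithms. Our frequentist bounds concern the Gaussian sampler. For Beta posteriors we have only Proposition~\ref{prop}.

On the negative side, Theorem~\ref{thm:ucb} does not cover bonuses that depend on a common round counter. More generally, it would be interesting to characterize the bandit algorithms that share exploration evenly without coordination.

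\appendix

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\subsection{Definitions}

Fix $v$ and write $x_t=(v,t)$. We list the decisions in the order in which $v$ learns of them. For $t=1,\dots,T$, append the unlisted part of $P_{x_t}$ in order of time, and then $x_t$. The remaining decisions come last, in order of time. In this listing, $\bar x_t=P_{x_t}$.

The successive rewards of an action $b$ in the listing are i.i.d., once we extend them by independent draws. Let $\hat\mu_{(n)}(b)$ be the sum of the first $n-1$ of them, divided by $n$. Then $\hat\mu_{\bar y}(b)=\hat\mu_{(n)}(b)$ for $n=n_{\bar y}(b)$, and different plays of $b$ have different values of $n$. Hence, for every function $f\ge0$,
\begin{equation}\label{eq:stack}
\E\sum_{y\in X}p_y(b)f\big(n_{\bar y}(b),\hat\mu_{\bar y}(b)\big)
=\E\sum_{y:\,a_y=b}f\big(n_{\bar y}(b),\hat\mu_{\bar y}(b)\big)
\le\sum_{n=1}^{mT}\E f\big(n,\hat\mu_{(n)}(b)\big).
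\end{equation}
Also, if $Q=\Pb(\theta_y(a^\star)>c\mid\Hh_y)$, independence of the draws gives the comparison of \cite{ag}:
\begin{equation}\label{eq:ag}
w_y(c)=(1-Q)\,\Pb\big(\max\nolimits_{b\ne a^\star}\theta_y(b)\le c\mid\Hh_y\big)\le(1/Q-1)\,p_y(a^\star).
\end{equation}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:opt}
For $\eps>0$ let $Q_{(n)}=\bar\Phi\big(\sqrt n(\mu^\star-\eps-\hat\mu_{(n)}(a^\star))\big)$. Then $\E[1/Q_{(n)}-1]\le Ce^{-\eps\sqrt n/2}/(n\eps^2)$.
\end{lemma}

\begin{proof}
For every real $z$,
\[
1/\bar\Phi(z)-1\le C\int_1^\infty\lambda e^{\lambda z-\lambda^2/2}\,d\lambda .
\]
For $z\ge0$ this follows by restricting the integral to $[z+1,z+2]$. For $z<0$ the left side is at most $e^{-z^2/2}\le e^{2z+2}$, and we restrict the integral to $[1,2]$. Let $s=\eps\sqrt n$, and let $z$ be the argument of $\bar\Phi$ in $Q_{(n)}$. As in \eqref{eq:mgf}, $\E e^{\lambda z-\lambda^2/2}\le\sqrt e\,e^{-\lambda s}$. Finally, $\int_1^\infty\lambda e^{-\lambda s}d\lambda=e^{-s}(1+s)/s^2\le2e^{-s/2}/s^2$.
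\end{proof}

For a real number $c$, write $z_S(b)=\sqrt{n_S(b)}\,(c-\hat\mu_S(b))$.

\begin{lemma}\label{lem:stable}
Let $0<\kappa\le L^{-4}$. Let $S=P_y$, and let $S'$ be either $\bar y$ or $P_x$ for some $x\succ y$. Suppose that $G$ holds and that $n_{S'}(b)\le e^\kappa n_S(b)$ for all $b$. Then the following statements hold, also with the two sets interchanged.
\begin{enumerate}
\item[(i)] For all $c$ and $b$, $|z_{S'}(b)-z_S(b)|\le\kappa|z_S(b)|+2\sqrt{\kappa L}$.
\item[(ii)] If $S'=P_x$, then $p_y(a)\le\exp(CL^2\sqrt\kappa+\delta)\,p_x(a)+3e^{-L/2}$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Omit $b$, and let $s=\sqrt{n_{S'}/n_S}\in[1,1+\kappa]$. We have $Z_{S'}=Z_S/s+\sqrt{1-s^{-2}}\,Z_{S,S'}$. It follows that $z_{S'}=sz_S+\zeta$, where
\[
\zeta=(s-1/s)Z_S-\sqrt{1-s^{-2}}\,Z_{S,S'},\qquad|\zeta|\le2\kappa\sqrt L+\sqrt{\kappa L}\le2\sqrt{\kappa L}.
\]
This gives (i) in both directions.

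(ii) Let $h=-\ln\Phi$. Then
\[
p_y(a)=\int\sqrt{n_y(a)}\,\varphi(z_y(a))\exp\Big(-\sum_{b\ne a}h(z_y(b))\Big)\,dc .
\]
The values of $c$ with $|z_y(a)|>\sqrt L$ or $\sum_{b\ne a}h(z_y(b))>L/2$ contribute at most $3e^{-L/2}$. Consider any other $c$. Then $z_y(b)\ge-\sqrt L$ for every $b$, because $h(-\sqrt L)\ge L/2$.

The function $|(\ln h)'|=\varphi/(\Phi h)$ is continuous, tends to $0$ at $-\infty$, and is asymptotic to $z$ at $+\infty$. It is therefore at most $C(1+|z|)$. If $|z_y(b)|\le\sqrt L$, part (i) gives $h(z_x(b))\le(1+CL\sqrt\kappa)\,h(z_y(b))$. If $z_y(b)>\sqrt L$, then $z_x(b)\ge\sqrt L/2$ and $h(z_x(b))\le2e^{-L/8}\le\delta/A$. So replacing $y$ by $x$ increases the sum in the exponent by at most $CL^2\sqrt\kappa+\delta$. By (i), it changes the factor $\sqrt{n(a)}\,\varphi(z(a))$ by a ratio of at most $e^{CL\sqrt\kappa}$. The argument is symmetric in $x$ and $y$.
\end{proof}

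\subsection{Bounding the regret by stages}

Take $\kappa=L^{-4}$. A \emph{stage} is a maximal interval of rounds on which $\lfloor\kappa^{-1}\ln n_{x_t}(b)\rfloor$ is constant for every $b$. There are at most $AL^5$ stages. Suppose that stage $j$ is $[t,t']$, with length $\tau_j=t'-t+1$. Let $d=\lfloor(\tau_j-1)/3\rfloor$, and put
\[
U_j=B_v(d)\times\{t+d,\dots,t+2d\},\qquad\pi_j(a)=\min_{y\in U_j}p_y(a).
\]
The sets $U_j$ are disjoint, and $|U_j|\ge\tau_j\min\{\tau_j,m\}/9$. Every $y\in U_j$ satisfies $x_t\preceq y\preceq x_{t'}$, so $P_{x_t}\subseteq P_y\subseteq\bar y\subseteq P_{x_{t'}}$. We apply Lemma~\ref{lem:stable}(ii) twice, through $x_t$. On $G$, it shows that $p_{x_s}(a)\le C\pi_j(a)+Ce^{-L/2}$ in every round $s$ of the stage. Hence
\begin{equation}\label{eq:stages}
\regret^v\le C+C\,\E\Big[\I_G\sum_j\tau_j\sum_a\pi_j(a)\Delta_a\Big].
\end{equation}

We claim that every suboptimal action $a$ satisfies
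\begin{equation}\label{eq:budget}
\E\Big[\I_G\sum_j\tau_j\min\{\tau_j,m\}\,\pi_j(a)\Big]\le9\,\E\Big[\I_G\sum_j\sum_{y\in U_j}p_y(a)\Big]\le\frac{CL}{\Delta_a^2}.
\end{equation}
To see this, let $c=\mu^\star-\Delta_a/2$ and $\ell=16L/\Delta_a^2$. Assume $G$, and let $y\in U_j$.
\begin{itemize}
\item If $n_y(a)\le\ell$, then $n_{\bar y}(a)\le2\ell$. Otherwise $z_y(a)\ge\sqrt L$, and so $p_y(a)\le e^{-L/2}+w_y(c)$.
\item If $n_y(a^\star)>\ell$, then $w_y(c)\le e^{-L/2}$. Otherwise $n_{\bar y}(a^\star)\le2\ell$ and $|z_y(a^\star)|\le3\sqrt L$. Since $|(\ln\bar\Phi)'(z)|\le C(1+|z|)$, Lemma~\ref{lem:stable}(i) then gives $\bar\Phi(z_{\bar y}(a^\star))\le C\bar\Phi(z_y(a^\star))$.
\end{itemize}
Together with \eqref{eq:ag}, these cases yield
\[
p_y(a)\le p_y(a)\I\{n_{\bar y}(a)\le2\ell\}+C\,p_y(a^\star)\frac{\I\{n_{\bar y}(a^\star)\le2\ell\}}{\bar\Phi(z_{\bar y}(a^\star))}+2e^{-L/2}.
\]
The right-hand side is nonnegative and involves neither $G$ nor the stages, so we may sum it over all $y\in X$. By \eqref{eq:stack} and Lemma~\ref{lem:opt} with $\eps=\Delta_a/2$, the expected sum is at most $C\ell+C\sum_{n\le mT}1/(n\Delta_a^2)$. This proves \eqref{eq:budget}.

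By \eqref{eq:budget}, the stages with $\tau_j\ge m$ contribute at most $C\sum_{\Delta_a>0}L/(m\Delta_a)$ to \eqref{eq:stages}. For the other stages we use Cauchy--Schwarz and $\sum_j\sum_a\pi_j(a)\le AL^5$:
\[
\E\Big[\I_G\sum_{j:\tau_j<m}\sum_a\tau_j\pi_j(a)\Delta_a\Big]
\le\sqrt{AL^5}\,\Big(\sum_a\Delta_a^2\,\E\Big[\I_G\sum_{j:\tau_j<m}\tau_j^2\pi_j(a)\Big]\Big)^{1/2}\le CAL^3 .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:share}}\label{app:share}

Fix a suboptimal action $a$ and $0<\eps<\Delta_a/2$, and let $c=\mu^\star-\eps$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with the graph, the instance and $\eps$ fixed. Let $K_u$ be the expected number of plays of $a$ by agent $u$.

For $\gamma\in(0,1)$ let $\ell(\gamma)=2\ln(1/\gamma)/(\Delta_a-2\eps)^2$. If $n_x(a)>\ell(\gamma)$ and $\hat\mu_x(a)\le\mu_a+\eps$, then $\Pb(\theta_x(a)>c\mid\Hh_x)\le\gamma$. Therefore
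\begin{equation}\label{eq:split}
p_x(a)\le p_x(a)\I\{n_x(a)\le\ell(\gamma)\}+\gamma+\xi_x,
\qquad\xi_x:=w_x(c)+p_x(a)\I\{\hat\mu_x(a)>\mu_a+\eps\}.
\end{equation}
For any one agent, use the listing of Appendix~\ref{app:gap}. By \eqref{eq:stack}, \eqref{eq:ag} and Lemma~\ref{lem:opt},
\[
\E\sum_t\xi_{x_t}\le\sum_{n\ge1}\E[1/Q_{(n)}-1]+\sum_{n\ge1}\Pb\big(\hat\mu_{(n)}(a)>\mu_a+\eps\big)=O(1).
\]

\paragraph{The total cost.}
Every sample is known to all agents after $D+1$ rounds. So at most $\ell(\gamma)+O(1)$ plays of $a$ in the whole network have $n_x(a)\le\ell(\gamma)$. Summing \eqref{eq:split} over $X$ with $\gamma=1/T$ gives $\sum_uK_u\le\ell(1/T)+O(1)$.

\paragraph{Equal shares.}
Fix agents $v$ and $u$, and let $d=D+1$ and $\kappa=L^{-5}$. Call a round $t$ \emph{stable} if $d<t\le T-d$ and $n_{(v,t+d)}(b)\le e^\kappa n_{(v,t-d)}(b)$ for all $b$. The numbers $\lfloor\kappa^{-1}\ln n_{(v,t)}(b)\rfloor$ change at most $AL^6$ times in total. Hence, for large $T$, at most $2d(AL^6+1)\le L^7$ rounds are unstable.

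By \eqref{eq:split} with $\gamma=L^{-7}$, the expected sum of $p_{(v,t)}(a)$ over the unstable rounds is at most $\ell(L^{-7})+O(1)=O(\ln\ln T)$. In a stable round, both $(v,t)$ and $(u,t)$ lie between $(v,t-d)$ and $(v,t+d)$ in the order $\prec$. On $G$, two applications of Lemma~\ref{lem:stable}(ii) give
\[
p_{(v,t)}(a)\le\big(1+O(L^{-1/2})\big)\,p_{(u,t)}(a)+O(e^{-L/2}).
\]
Thus $K_v\le(1+o(1))K_u+O(\ln\ln T)$. Averaging over $u$ gives $K_v\le(1+o(1))\,\ell(1/T)/m$. The upper bound follows by multiplying by $\Delta_a$, summing over $a$, and letting $\eps\to0$.

\paragraph{Equality.}
Listing the decisions by time turns the network into a single-agent policy that does not depend on $T$. Its regret is logarithmic on every instance. For unit-variance Gaussian rewards with $\mu^\star<1$, the Lai--Robbins bound (\cite{lr}; see \cite[Theorem 16.2]{ls}) says that such a policy has $\liminf_T\sum_u\regret^u/\ln T\ge\sum_{\Delta_a>0}2/\Delta_a$. Each of the $m$ summands has upper limit at most a $1/m$ fraction of this value. So each converges to that fraction. \qed

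\section{Proof of Theorem~\ref{thm:ucb}}\label{app:ucb}

Action 1 always pays $\Delta$, and action 2 always pays $0$. Let $\beta(n)=\sqrt{2\ln n}$ in case (a), and $\beta(n)=\sqrt{2\ln T}$ in case (b). Consider an agent with $n$ samples, of which $k$ are from action 2, where $0<k<n$. It plays action 2 exactly when
\[
g_k(n):=\beta(n)\big(k^{-1/2}-(n-k)^{-1/2}\big)>\Delta .
\]
The function $g_k$ is nonpositive for $n\le2k$ and increasing for $n\ge2k$. So the agent plays action 2 exactly when $n>\sigma_k$, where the real number $\sigma_k$ solves $g_k(\sigma_k)=\Delta$. In round $t\ge2$ the center has $m(t-1)$ samples, and each leaf has $m(t-2)+2$.

\paragraph{The first rounds.}
Everyone plays action 1 in round 1 and action 2 in round 2. In round 3 the center has counts $(m,m)$ and plays action 1. Each leaf has counts $(m,2)$ and plays action 2, since $g_2(m+2)>1$. In round 4 the counts are $(m+1,2m-1)$ at the center and $(m+1,m+1)$ at the leaves, so everyone plays action 1. In round 5 all agents see all $k_0=2m-1$ plays of action 2.

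\paragraph{A sufficient condition.}
Suppose that for all integers $k_0\le k<k_0+K$,
\begin{equation}\label{eq:ucb}
3m\le\sigma_k\le T,\qquad\sigma_{k+1}\ge\sigma_k+m,\qquad\sigma_k\notin m\mathbb Z+[0,2).
\end{equation}
We show that the center then makes the next $K$ plays of action 2. The invariant is that, in round $t$, everyone sees all $k$ earlier plays of action 2, and $m(t-2)\le\sigma_k$. It holds for $t=5$.

Given the invariant, the last condition in \eqref{eq:ucb} implies $m(t-2)+2\le\sigma_k$, so every leaf plays action 1. If $m(t-1)\le\sigma_k$, so does the center, and the invariant persists. Otherwise the center plays action 2. Everyone sees this sample in round $t+1$, and $m(t-1)\le\sigma_k+m\le\sigma_{k+1}$, so the invariant holds with $k+1$. All these plays occur by round $T/m+2\le T$. Hence $\regret^v\ge K\Delta$. It remains to find $\Delta$ for which \eqref{eq:ucb} holds.

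\paragraph{Case (a).}
Let $K=\lfloor m/10\rfloor$, $\Delta_0=\sqrt{\ln(T)/(2m)}$ and $\Delta\in I:=[\Delta_0,1.2\Delta_0]\subset(0,1)$. Let $k_0\le k\le k_0+K$, so that $k\le2.1m$. We have $g_k(T)\ge0.99\sqrt{2\ln(T)/(2.1m)}>1.2\Delta_0$, and hence $\sigma_k<T$. Also $\ln\sigma_k\ge k\Delta_0^2/2\ge\frac38\ln T$, and hence $\sigma_k\ge m^3$. For $n\ge m^3-m$,
\[
g_k'(n)=\frac{k^{-1/2}-(n-k)^{-1/2}}{n\sqrt{2\ln n}}+\frac{\sqrt{2\ln n}}{2(n-k)^{3/2}}\le m^{-3},
\qquad g_k(n)-g_{k+1}(n)\ge m^{-3/2}/C .
\]
It follows that $g_{k+1}(\sigma_k+m)<\Delta$, which is the second condition.

The third condition fails for $k$ exactly when $\Delta\in[g_k(mj),g_k(mj+2))$ for some integer $j$. Consider the intervals $[g_k(mj),g_k(mj+m))$ that meet $I$. Each has length at most $m^{-2}$, so their total length is at most $2|I|$. On $[mj,mj+m]$ the derivative $g_k'$ varies by a factor of at most $2$, so at most a $4/m$ fraction of each interval is excluded. Over all $k$, the excluded set has measure at most $8K|I|/m<|I|$. Some $\Delta\in I$ therefore satisfies \eqref{eq:ucb}, and $K\Delta\ge m\Delta/11\ge\ln(T)/(22\Delta)$.

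\paragraph{Case (b).}
Let $K=\lfloor m^{2/3}\rfloor$ and $\Delta=\sqrt{2\ln(T)/\omega}\le1$, where $\omega\in[k_0+2K,k_0+3K]$. For real $k\in[k_0,k_0+K]$ we have $\omega-k\in[K,3K]$, and
\[
\sigma_k=k+\big(k^{-1/2}-\omega^{-1/2}\big)^{-2}=\Theta(m^{5/3}).
\]
Both $\partial\sigma_k/\partial k$ and $-\partial\sigma_k/\partial\omega$ equal $(64+o(1))\,m^3/(\omega-k)^3$, so they lie in $[2m,65m]$. This gives the first two conditions.

As $\omega$ runs through its range, $\sigma_k$ meets at most $65K+2$ intervals of $m\mathbb Z+[0,2)$. It stays in each for a set of $\omega$ of measure at most $1/m$. Over all $k$, the excluded set has measure at most $K(65K+2)/m<K$. Some $\omega$ therefore satisfies \eqref{eq:ucb}, and $K\Delta=\Omega(m^{1/6}\sqrt{\ln T})$. \qed

\end{document}
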